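# Sparse optimal control of a quasilinear parabolic PDE in measure spaces and a Krylov–Safonov theory for its adjoint equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of $\partial_ty-\nabla\cdot\xi(y)\rho\nabla y=u$ by space-time measures in dimension $d\ge2$. The function $\xi$ is continuous and lies between two positive constants, and the matrix $\rho=\rho(x)$ is bounded, measurable and elliptic. The adjoint equation has the form $\partial_tp=a(t,x)\nabla\cdot\rho(x)\nabla p$ with measurable $a$, and is neither in divergence nor in nondivergence form. For this equation we prove an Aleksandrov–Krylov maximum principle, Hölder estimates and Harnack's inequality. If $\rho$ is symmetric, they hold for all $H^1$-solutions, and the maximum principle admits right-hand sides in $L^q$ in the optimal range $q>1+d/2$. For nonsymmetric $\rho$ they hold under explicit higher integrability conditions.

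We deduce that the state equation has a unique solution, defined by truncation, for every finite signed measure, and that the control-to-state map is globally Lipschitz. For symmetric $\rho$ it is continuously differentiable into $L^r$ for all $r<1+2/d$. We obtain optimal controls and first-order conditions with a Hölder continuous adjoint state, understood in a generalized sense if $\rho$ is not symmetric.

## 1. Introduction

We consider the problem

$$\text{(P)}\qquad \min_{u\in U_{\rm ad}}\ J(y,u):=\frac1r\|y-y_d\|_{L^r(Q)}^r+\gamma\|u\|_{\mathcal M(\Sigma)},$$

$$\text{(Eq)}\qquad\text{s.t.}\quad\begin{cases}\partial_ty-\nabla\cdot\xi(y)\rho\nabla y=u&\text{in }\Sigma:=[0,T)\times(\Omega\cup\Gamma_N),\\ y=0&\text{on }(0,T)\times\Gamma_D,\end{cases}$$

where $Q=(0,T)\times\Omega$. The control is a finite signed measure, whose parts on $\{t=0\}$ and on $\Gamma_N$ act as initial and Neumann data. The equation is uniformly parabolic, $\xi$ is continuous, and $\rho$ is measurable and independent of time. Precise hypotheses are given in Section 1.1.

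Control by measures is well developed for linear parabolic equations [6, 8] and for semilinear elliptic equations [7]. Quasilinear parabolic problems have been analyzed for controls that are functions [3, 5, 16]. Hoppe [15] treated the elliptic counterpart of (Eq) with measure controls. He used the Kirchhoff transform $\Xi(s)=\int_0^s\xi$, which makes the elliptic equation linear, and observed that first-order conditions then need no derivative of $\xi$.

The parabolic equation stays nonlinear after this transform. The difference $z$ of two states solves

$$\partial_tz-\nabla\cdot\rho\nabla(az)=u_1-u_2,\tag{1.1}$$

where $a(t,x)$ is a difference quotient of $\Xi$. It is bounded above and below, but has no regularity when the data are measures. Up to reversing time and transposing $\rho$, the adjoint equation is

$$a^{-1}\partial_tp-\nabla\cdot\rho\nabla p=f.\tag{1.2}$$

To pair $p$ with a measure, we need $p$ to be continuous.

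Neither of the two classical theories gives this. The De Giorgi–Nash–Moser theory [20, 22] covers (1.2) if $a$ is independent of $t$ or of $x$. For $\rho=\mathrm{id}$ one has Krylov's maximum principle with $f\in L^{d+1}$ [18] and the Krylov–Safonov theorem [19]. Also for $\rho=\mathrm{id}$, Desvillettes and Dietert [10] obtained Hölder estimates with $f\in L^q$, $q>1+d/2$, for solutions that are monotone in time. On the negative side, Chen and Safonov [9] showed that Hölder and Harnack estimates fail when $a$ and $\rho$ are both allowed to be rough in $(t,x)$.

We show that these estimates hold for arbitrary measurable $a(t,x)$ as soon as $\rho$ is independent of time. Under the assumptions of Section 1.1, and with the exponents $q_0,q_*,r_*$ from (1.3), the main results are as follows.

- Solutions of (1.2) with $p\in H^1$ and $\partial_tp\in L^{q_0}$ obey a maximum principle and a global Hölder estimate for $f\in L^q$, $q>q_*$. If $f=0$ and $p\ge0$, they satisfy Harnack's inequality (Theorems 2.4, 3.5 and 3.6). For symmetric $\rho$ we have $q_0=2$ and $q_*=1+d/2$.
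- (Eq) has exactly one solution in the sense of Definition 4.1 for every measure. The solution map is globally Lipschitz into $L^r(Q)$ for $r<r_*$, even with respect to a dual Hölder norm (Theorem 4.3).
- For symmetric $\rho$ this map is continuously Fréchet differentiable for all $r<1+2/d$, which is the full range of the linear heat equation (Theorem 5.2).
- Local solutions of (P) satisfy first-order conditions with the expected sparsity structure (Theorem 5.3). For nonsymmetric $\rho$ this holds with a generalized adjoint state (Theorem 5.4).

Existence for parabolic equations with measure data goes back to [2], and our notion of solution follows [25, 26]. Uniqueness is known for monotone operators and diffuse measures [25], and for $\rho=\mathrm{id}$ and nonnegative initial measures [27]. We know of no earlier uniqueness result for (Eq) with rough $\rho$ and general measures. Second-order conditions are not treated here, since $r<2$ and the tracking term is not twice differentiable.

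The key step is an $L^r$-estimate for (1.1). We smooth both $z$ and $az$ with the semigroup of $\nabla\cdot\rho\nabla$, which preserves the equation and the bounds on their ratio. An explicit function of this pair then changes along the semigroup by no more than the energy dissipated in physical time. Following such a function along a semigroup is the heat-flow Bellman method [24, 4]. The case $r=2$, $\rho=\mathrm{id}$ of our estimate is essentially the duality lemma of Pierre and Schmitt [28]. The link between maximum principles and integrability of adjoint solutions is classical [12]. A related strategy, using duality and energy and entropy-type inequalities for the adjoint equation, recently gave an Aleksandrov estimate for kinetic equations [21].

Section 2 proves the maximum principle and Section 3 the Hölder and Harnack estimates. Section 4 treats the state equation and existence for (P). Section 5 contains the optimality conditions.

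### 1.1. Notation and assumptions

**Assumption 1.1.** $T>0$, and $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain. The set $\Gamma_N\subset\partial\Omega$ is relatively open, $\Gamma_D=\partial\Omega\setminus\Gamma_N$, and $\Omega\cup\Gamma_N$ is regular in the sense of Gröger [14]. Either boundary part may be empty.

**Assumption 1.2.** The function $\xi:\mathbb R\to[\lambda,\Lambda]$ is continuous, where $0<\lambda\le\Lambda$. The matrix $\rho:\Omega\to\mathbb R^{d\times d}$ is measurable, with $\rho\eta\cdot\eta\ge\rho_\bullet|\eta|^2$ and $|\rho\eta|\le\rho^\bullet|\eta|$ for all $\eta\in\mathbb R^d$, where $\rho_\bullet>0$.

Let $\rho_{\rm s}$ and $\rho_{\rm a}$ be the symmetric and skew parts of $\rho$. Let $\kappa\le\rho^\bullet/\rho_\bullet$ be the essential supremum of the operator norm of $\rho_{\rm s}^{-1/2}\rho_{\rm a}\rho_{\rm s}^{-1/2}$. With primes denoting conjugate exponents, set

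$$q_0:=2+\kappa^2\frac\Lambda\lambda,\qquad q_*:=\max\Big\{q_0,\,1+\frac d2\Big\},\qquad r_*:=q_*'.\tag{1.3}$$

Thus $r_*=1+2/d$ if $\rho$ is symmetric. We identify $\mathcal M(\Sigma)$ with the dual of $C_0(\Sigma)$, the space of continuous functions on $\overline Q$ that vanish for $t=T$ and for $x\in\Gamma_D$.

**Assumption 1.3.** We have $1<r<r_*$, $y_d\in L^r(Q)$ and $\gamma>0$. The set $U_{\rm ad}\subset\mathcal M(\Sigma)$ is nonempty, convex and weak-$\star$ closed.

Let $V=H^1_D(\Omega)$ be the space of $H^1$-functions vanishing on $\Gamma_D$. Define $A:V\to V^*$ by $\langle Av,\varphi\rangle=\int_\Omega\rho\nabla v\cdot\nabla\varphi$, let $\operatorname{dom}A$ be its domain in $L^2(\Omega)$, and put

$$\mathbb X:=H^1(0,T;L^2(\Omega))\cap L^2(0,T;\operatorname{dom}A).$$

By $\mathcal A$ we denote the set of measurable functions $a(t,x)$ with values in $[\lambda,\Lambda]$. The subset $\mathcal A^\infty$ consists of restrictions of smooth functions on $\mathbb R^{1+d}$. Every $a\in\mathcal A$ is an a.e. limit of functions $a_n\in\mathcal A^\infty$. We always write $b=1/a$, $b_n=1/a_n$, and

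$$\mathcal L_ap:=b\,\partial_tp-\nabla\cdot\rho\nabla p.$$

For a space-time cylinder $Z$ let $W(Z):=\{p\in H^1(Z):\partial_tp\in L^{q_0}(Z)\}$. Finally, $T_k(s):=\max\{-k,\min\{s,k\}\}$.

Constants, including those hidden in $\lesssim$, depend on $a$ and $\rho$ only through $\lambda,\Lambda,\rho_\bullet,\rho^\bullet$. All linear results apply equally to $A^*$, which has the coefficient $\rho^T$, and to equations running backward in time.

## 2. A maximum principle for the adjoint equation

We first collect standard facts for smooth $a$. We then prove an estimate for (1.1) that does not depend on this smoothness, and obtain the maximum principle by duality. Assumptions 1.1 and 1.2 hold throughout.

### 2.1. Smooth coefficients

The semigroup $e^{-sA}$ is analytic on $L^2(\Omega)$, positive, and contractive on every $L^r(\Omega)$. Moreover,

$$\|e^{-sA}\zeta\|_{L^r}\lesssim s^{-\frac d2(1-\frac1r)}\|\zeta\|_{L^1},\qquad0<s\le1;\tag{2.1}$$

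see [23, Chapters 4 and 6].

**Lemma 2.1.** *Let $a\in\mathcal A^\infty$.*

1. *For $\zeta\in L^2(\Omega)$ and $h\in L^2(Q)$ there is a unique $z\in L^2(0,T;V)\cap H^1(0,T;V^*)$ with*
$$\partial_tz+A(az)=h,\qquad z(0)=\zeta.\tag{2.2}$$
*It is nonnegative, respectively bounded, if the data are. If $h=0$, then $\|z(t)\|_{L^1}\le\|\zeta\|_{L^1}$.*

2. *For $f\in L^2(Q)$ there is a unique $p\in\mathbb X$ with*
$$b\,\partial_tp+Ap=f,\qquad p(0)=0.\tag{2.3}$$
*If $f\in C_c^\infty(Q)$, then $b\,\partial_tp$ solves (2.2) with $\zeta=0$ and $h=\partial_tf$.*

3. *If $p\in H^1$ solves $\mathcal L_ap=0$ in an open cylinder, then $p$ and $\partial_tp$ are locally bounded there.*

*Proof.* 1. Lions' theorem applies to the form $\int\rho\nabla(az)\cdot\nabla\varphi$. Sign and boundedness follow from the weak maximum principle for $v=az$, which solves $b\,\partial_tv+Av+(\partial_tb)v=h$. For the $L^1$-bound, test with $T_\varepsilon(z)/\varepsilon$ and let $\varepsilon\to0$.

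2. The operators $a(t)A$ are associated with elliptic forms, so each has maximal $L^2$-regularity. They have a common domain and depend continuously on $t$, so (2.3) has maximal regularity as well [29]. If $z$ solves (2.2) with $\zeta=0$ and $h=\partial_tf$, then $\int_0^taz$ belongs to $\mathbb X$ and solves (2.3).

3. Caccioppoli's inequality for difference quotients in time shows that $v=\partial_tp$ is a local weak solution of $\partial_t(bv)-\nabla\cdot\rho\nabla v=0$. After multiplication by $a$, the equations for $p$ and $v$ are in divergence form with bounded lower-order coefficients. Hence [20, Chapter III, §8] applies. ∎

### 2.2. Integrability for the linearized equation

Fix $1<r\le q_0'$, so that $r\le2$. On the cone $\mathcal C=\{(z,g):z\ge0,\ \lambda z\le g\le\Lambda z\}$ define

$$\Psi(z,g):=z^{r-1}g-\frac1{2\Lambda}z^{r-2}g^2,\qquad\Psi(0,0):=0.$$

Then $\frac\lambda2z^r\le\Psi\le\Lambda z^r$ on $\mathcal C$. The second term makes $\Psi$ concave in $g$, which will absorb the skew part of $\rho$.

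**Lemma 2.2.** *For $(z,g)\in\mathcal C$ with $z>0$, all $X,Y\in\mathbb R^d$, and a.e. $x$,*

$$\Psi_{zz}\,\rho_{\rm s}X\cdot X+2\Psi_{zg}\,\rho_{\rm s}X\cdot Y+\Psi_{gg}\,\rho_{\rm s}Y\cdot Y\le2(r-1)z^{r-2}\rho Y\cdot X.\tag{2.4}$$

*Proof.* Write $c=g/z\in[\lambda,\Lambda]$, $Y=cX+Z$ and $\|X\|^2=\rho_{\rm s}X\cdot X$. We have $\Psi=z^r\beta(c)$ with $\beta(c)=c-c^2/(2\Lambda)$. The left-hand side of (2.4) equals

$$z^{r-2}\Big[r(r-1)\beta\|X\|^2+2(r-1)\beta'\,\rho_{\rm s}Z\cdot X+\beta''\|Z\|^2\Big].$$

Hence the right-hand side minus the left-hand side, divided by $z^{r-2}$, is

$$(r-1)\Big[(2-r)c+\frac{rc^2}{2\Lambda}\Big]\|X\|^2+2(r-1)\Big(\frac c\Lambda\rho_{\rm s}+\rho_{\rm a}\Big)Z\cdot X+\frac1\Lambda\|Z\|^2.\tag{2.5}$$

For a skew matrix $M$ and $\mu\in\mathbb R$ we have $|(\mu+M)\eta|^2=\mu^2|\eta|^2+|M\eta|^2$. Therefore

$$\Big|\Big(\frac c\Lambda\rho_{\rm s}+\rho_{\rm a}\Big)Z\cdot X\Big|\le\Big(\frac{c^2}{\Lambda^2}+\kappa^2\Big)^{1/2}\|X\|\,\|Z\|.$$

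So (2.5) is nonnegative provided that

$$(r-1)\Big(\frac{c^2}{\Lambda^2}+\kappa^2\Big)\le\frac r2\,\frac{c^2}{\Lambda^2}+(2-r)\frac c\Lambda.$$

This holds because $r-1\le r/2$ and $(2-r)/(r-1)=r'-2\ge\kappa^2\Lambda/\lambda$. ∎

**Proposition 2.3.** *Let $a\in\mathcal A^\infty$. The solution $z$ of (2.2) with $\zeta=0$ and the solution $p$ of (2.3) satisfy*

$$\|z\|_{L^r(Q)}\lesssim\|h\|_{L^1(Q)}\qquad(1<r<r_*),\tag{2.6}$$

$$\|z\|_{L^{q_0'}(Q)}\lesssim\|h\|_{L^{q_0'}(Q)},\qquad\|p\|_{L^{q_0}(Q)}\lesssim\|f\|_{L^{q_0}(Q)}.\tag{2.7}$$

*Proof.* Let $1<r\le q_0'$. We first consider (2.2) with $h=0$ and $0\le\zeta\in L^2(\Omega)$. For $s>0$ put

$$z^s(t):=e^{-sA}z(t),\qquad g^s(t):=e^{-sA}(a(t)z(t)).$$

The semigroup is positive, so $(z^s,g^s)\in\mathcal C$ a.e. Testing (2.2) with $e^{-sA^*}\varphi$ shows that $z^s\in H^1(0,T;L^2(\Omega))$ and

$$\partial_tz^s+Ag^s=0.\tag{2.8}$$

This is where we use that $\rho$ is independent of time.

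To remove the singularity of $\Psi$ at the origin, define for $0<\varepsilon\le1$

$$\Psi_\varepsilon(z,g):=\Psi(z+\varepsilon,g+\lambda\varepsilon)-\Psi(\varepsilon,\lambda\varepsilon)-D\Psi(\varepsilon,\lambda\varepsilon)(z,g).$$

Define $H_\varepsilon$ by $H_\varepsilon(0)=H_\varepsilon'(0)=0$ and $H_\varepsilon''(z)=2(r-1)(z+\varepsilon)^{r-2}$, so that $0\le H_\varepsilon(z)\le\frac2rz^r$ for $z\ge0$.

Both functions have bounded second derivatives on $\mathcal C$, and they vanish at the origin together with their gradients. Hence $H_\varepsilon'(z^s)$ and the components of $D\Psi_\varepsilon(z^s,g^s)$ belong to $L^2(0,T;V)$. The shifted point $(z^s+\varepsilon,g^s+\lambda\varepsilon)$ lies in $\mathcal C$. Using Lemma 2.2 there with $X=\nabla z^s$ and $Y=\nabla g^s$, and then (2.8), we find

$$\begin{aligned}-\frac{d}{ds}\int_Q\Psi_\varepsilon(z^s,g^s)&=\int_Q\rho\nabla z^s\cdot\nabla\big[\partial_z\Psi_\varepsilon(z^s,g^s)\big]+\rho\nabla g^s\cdot\nabla\big[\partial_g\Psi_\varepsilon(z^s,g^s)\big]\\&\le\int_QH_\varepsilon''(z^s)\,\rho\nabla g^s\cdot\nabla z^s\\&=\int_\Omega H_\varepsilon(z^s(0))-\int_\Omega H_\varepsilon(z^s(T))\ \le\ \frac2r\|e^{-sA}\zeta\|_{L^r}^r.\end{aligned}$$

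We integrate over $s\in(0,1)$, noting that $(z^s,g^s)\to(z,az)$ in $L^2(Q)^2$ as $s\to0$. Then we let $\varepsilon\to0$, which is justified by $|\Psi_\varepsilon(z,g)|\lesssim1+z^2$. This gives

$$\frac\lambda2\|z\|_{L^r(Q)}^r\le\Lambda\|z^1\|_{L^r(Q)}^r+\frac2r\int_0^1\|e^{-sA}\zeta\|_{L^r}^r\,ds.$$

By (2.1) and Lemma 2.1.1, the first term on the right is $\lesssim\|\zeta\|_{L^1}^r$. The integral is at most $\|\zeta\|_{L^r}^r$. If $r<1+2/d$, it is also $\lesssim\|\zeta\|_{L^1}^r$, by (2.1).

By linearity these bounds hold for $\zeta$ of either sign, and they hold for every initial time. Duhamel's formula and Minkowski's inequality now give (2.6) and the first estimate in (2.7).

For the second, let $z$ solve $-\partial_tz+A^*(az)=h$, $z(T)=0$. Then $\int_Qph=\int_Qafz$, and the claim follows by duality. ∎

### 2.3. The maximum principle

**Theorem 2.4.** *Let Assumptions 1.1 and 1.2 hold, and let $a\in\mathcal A$, $q_*<q<\infty$ and $f\in L^q(Q)$. Suppose that $p\in W(Q)$, $p^+\in L^2(0,T;V)$, $p(0)\le0$, and*

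$$\int_Qb\,\partial_tp\,\varphi+\rho\nabla p\cdot\nabla\varphi\le\int_Qf\varphi\qquad\text{for all }0\le\varphi\in L^2(0,T;V).\tag{2.9}$$

*Then*

$$\|p^+\|_{L^\infty(Q)}\lesssim\|f^+\mathbf 1_{\{p>0\}}\|_{L^q(Q)}.$$

*Proof.* For bounded $\varphi\ge0$ we test with $\varphi\,T_\varepsilon(p^+)/\varepsilon$, drop the nonnegative term containing $\rho\nabla p\cdot\nabla p$, and let $\varepsilon\to0$. It follows that $p^+$ satisfies (2.9) with right-hand side $\tilde f=f^+\mathbf 1_{\{p>0\}}$. By truncation this extends to unbounded $\varphi$.

Let $\mathcal A^\infty\ni a_n\to a$ a.e. and $0\le h\in L^\infty(Q)$. Let $z_n\ge0$ solve $-\partial_tz_n+A^*(a_nz_n)=h$, $z_n(T)=0$. The choice $\varphi=a_nz_n$ gives

$$\int_Qhp^+=\int_Qz_n\partial_tp^++\rho\nabla p^+\cdot\nabla(a_nz_n)\le\int_Q\tilde fa_nz_n+\int_Q(1-a_nb)\,\partial_tp^+\,z_n.$$

By (2.6), the first term on the right is $\lesssim\|\tilde f\|_{L^q}\|h\|_{L^1}$. The second tends to zero, since $(1-a_nb)\partial_tp^+\to0$ in $L^{q_0}$ while $z_n$ is bounded in $L^{q_0'}$ by (2.7). As $h$ was arbitrary, the claim follows. ∎

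**Remark 2.5.** The heat kernel does not belong to $L^{1+2/d}$ near its pole. For symmetric $\rho$, neither the range of $q$ in Theorem 2.4 nor the range of $r$ in Theorem 4.3 can therefore be enlarged.

## 3. Hölder continuity and Harnack's inequality

We follow the scheme of Krylov and Safonov [19]; see also [17]. Its usual explicit barriers cannot be used for rough $\rho$. We replace them by barriers that are monotone in time, for which $\mathcal L_a$ can be compared with an operator in divergence form. Monotonicity is used in a similar way in [10].

In Sections 3.1 and 3.2, $a\in\mathcal A$, and $\rho$ satisfies Assumption 1.2 on the set under consideration. Solutions and supersolutions belong to the class $W$ and satisfy $\mathcal L_ap=0$, respectively $\mathcal L_ap\ge0$, weakly. They are continuous in time with values in $L^2$, so inequalities on time slices make sense a.e. A constant is *structural* if it depends only on $d,\lambda,\Lambda,\rho_\bullet,\rho^\bullet$. This class of equations is invariant under translations and parabolic scaling. We write $Q_\ell(t,x)=(t-\ell^2,t)\times B_\ell(x)$.

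### 3.1. Propagation of positivity

We use the following consequence of Aronson's estimates [1]. For Dirichlet conditions on a ball $B_R$, the kernel of $e^{-sA}$ has a positive lower bound on $B_{R'}\times B_{R'}$ for $R'<R$ and $s$ in a compact subset of $(0,\infty)$. This bound depends on $\rho$ only through $\rho_\bullet$ and $\rho^\bullet$.

Together with the standard elliptic upper bound, this shows that the torsion function $\psi=A^{-1}1=\int_0^\infty e^{-sA}1\,ds$ of $B_R$ satisfies

$$0\le\psi\le C_0R^2\ \text{ on }B_R,\qquad\psi\ge2c_0R^2\ \text{ on }B_{R/2},$$

with structural $c_0,C_0>0$.

**Lemma 3.1.** *There are structural $\tau,c_1\in(0,1)$ with the following property. If $p\ge0$ is a supersolution on $(0,\tau R^2)\times B_{3R}$ and $p(0)\ge1$ on $B_R$, then $p(\tau R^2)\ge c_1$ on $B_{2R}$.*

*Proof.* Let $R=1$ and $\tau=\min\{1/2,c_0/\Lambda\}$, and let $\psi$ be the torsion function of $B_1$. The function $w=(\psi-\Lambda t)/C_0$ satisfies $\mathcal L_aw\le0$. Theorem 2.4 applied to $w-p$ on $(0,\tau)\times B_1$ gives $p\ge w$. Hence $p\ge\mu:=c_0/C_0$ on $(0,\tau)\times B_{1/2}$.

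Now let $A$ be the Dirichlet operator on $B_3$, and put

$$v(t):=\int_0^te^{-\lambda sA}\mathbf 1_{B_{1/2}}\,ds.$$

For $t\le\tau$ we have $0\le v\le1$ and $0\le\partial_tv\le1$. Since $b\le1/\lambda$,

$$\mathcal L_av\le\lambda^{-1}(\partial_tv+\lambda Av)=\lambda^{-1}\mathbf 1_{B_{1/2}}.$$

The right-hand side vanishes where $\mu v>p$. Theorem 2.4 applied to $\mu v-p$ therefore gives $p\ge\mu v$. The kernel bound provides a structural lower bound for $v(\tau)$ on $B_2$. ∎

**Lemma 3.2.** *There is a structural $N>0$ such that the following holds for every $\theta\in(0,1)$. Let $p\ge0$ be a supersolution on $(t_0,t_1)\times B_R$, where $R\le1/\theta$ and $\theta\le t_1-t_0\le1/\theta$. If $p(t_0)\ge1$ on $B_\ell(x_0)$, with $x_0\in B_{R-\theta}$ and $\ell\le\theta$, then*

$$p(t_1)\ge c(\theta)\,\ell^N\quad\text{on }B_{R-\theta}.$$

*Proof.* Put $\ell_1=\theta/3$ and $N=\log_2(1/c_1)$. Let $k\ge0$ be minimal with $2^{-k}\ell_1\le\ell$, so that $2^{-k}\ge\ell$. Applying Lemma 3.1 $k$ times with doubling radii, we get $p(t_2)\ge c_1^k\ge\ell^N$ on $B_{\ell_1}(x_0)$ at some time $t_2\le t_0+\theta/2$.

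Given $x\in B_{R-\theta}$, divide $[t_2,t_1]$ and the segment $[x_0,x]$ into $n$ equal parts. Define $\ell_2$ by $\tau\ell_2^2=(t_1-t_2)/n$. For a sufficiently large $n=n(\theta)$ we have $2R/n\le\ell_2\le\ell_1$. Then $n$ applications of Lemma 3.1 with radius $\ell_2$ give $p(t_1)\ge c_1^n\ell^N$ on $B_{\ell_2}(x)$. ∎

**Proposition 3.3.** *Let $K=(0,1)\times(0,1)^d$. If $p\ge0$ is a supersolution on $(0,3)\times B_{3d}$ and $|\{p\ge1\}\cap K|\ge\frac12$, then $p\ge c$ on $(2,3)\times B_d$, with a structural $c>0$.*

*Proof. Step 1: sets of almost full measure.* Let $x_c$ be the centre of $(0,1)^d$, let $\psi$ be the torsion function of $B_{1/2}(x_c)$, and put $w=t\psi/C_0\le1$. On $(0,1)\times B_{1/2}(x_c)$ we have $\mathcal L_a(w-p)\le C$ and $\{w>p\}\subset\{p<1\}$. Theorem 2.4, with a structural choice of $q$, gives

$$w-p\le C\,|\{p<1\}\cap K|^{1/q}.$$

Hence there are structural $\delta,c_2\in(0,1)$ such that

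$$|\{p\ge1\}\cap K|>1-\delta\quad\Longrightarrow\quad p(1)\ge c_2\ \text{ on }B_{1/4}(x_c).\tag{3.1}$$

This step uses $p$ only on $K$, so it can be rescaled to subcubes.

*Step 2: covering.* Let $E=\{p\ge1\}\cap K$. Subdivide $K$ into parabolic dyadic cubes, of side $\ell=2^{-j}$ and duration $\ell^2$. Call a cube *full* if $E$ has density greater than $1-\delta$ in it. If $K$ is full, (3.1) and Lemma 3.2 finish the proof.

Otherwise, the maximal full cubes cover $E$ up to a null set, and their parents are not full. Let $K_j=(t_j-\ell_j^2,t_j)\times D_j$ be the maximal ones among these parents. They are disjoint, so

$$|E|\le(1-\delta)\Big|\bigcup_jK_j\Big|.$$

Fix $m\in\mathbb N$ with $\frac m{m+2}\ge1-\delta^2$, and define $\ell_0$ by $(m+1)\ell_0^2=\delta/4$. If some $\ell_j\ge\ell_0$, we apply (3.1) to a full child of $K_j$, and Lemma 3.2 again finishes the proof.

Suppose that all $\ell_j<\ell_0$, and put

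$$K_j^+:=\big(t_j+\ell_j^2,\ t_j+(m+1)\ell_j^2\big)\times D_j.$$

By (3.1) in a full child and Lemma 3.2 at scale $\ell_j$, we have $p\ge c_3$ on $K_j^+$, with a structural $c_3>0$.

Fix $x$, and let $(t',t'')$ be a component of the section of $\bigcup K_j^+$ at $x$. Every $j$ that contributes to this component satisfies $m\ell_j^2\le t''-t'$, and hence

$$(t_j-\ell_j^2,t_j)\subset\Big(t'-\tfrac2m(t''-t'),\ t''\Big).$$

Summing over components and integrating in $x$ gives

$$\Big|\bigcup K_j^+\Big|\ge\frac m{m+2}\Big|\bigcup K_j\Big|\ge(1+\delta)|E|.$$

The part of $\bigcup K_j^+$ outside $K$ has measure at most $\delta/4$. Since $|E|\ge\frac12$, we conclude that $|\{p\ge c_3\}\cap K|\ge|E|+\delta/4$.

Now repeat Step 2 with $p/c_3$. As $|K|=1$, one of the two finishing cases occurs after at most $2/\delta$ repetitions. ∎

### 3.2. Interior estimates

Let $p\in W(Q_R)$ be bounded, with $\mathcal L_ap=f\in L^\infty$. Then, for structural $C$ and $\alpha\in(0,1)$ and cylinders with a common vertex,

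$$\operatorname*{osc}_{Q_\ell}p\le C\Big(\frac\ell R\Big)^\alpha\Big(\operatorname*{osc}_{Q_R}p+R^2\|f\|_{L^\infty}\Big),\qquad0<\ell\le R.\tag{3.2}$$

To see this, consider $p$ on $(0,3)\times B_{3d}$, and let $\omega$ be its essential oscillation there. One of the functions $p-\inf p$ and $\sup p-p$ is at least $\omega/2$ on half of $K$. Adding $\Lambda t\|f\|_{L^\infty}$ makes it a supersolution. Proposition 3.3 then gives

$$\operatorname*{osc}_{Q_1(3,0)}p\le(1-c/2)\,\omega+3\Lambda\|f\|_{L^\infty},$$

and (3.2) follows by scaling and iteration. In particular, bounded solutions are continuous.

The next lemma is a standard device; compare [13].

**Lemma 3.4.** *Let $p$ be a bounded solution near the closure of $Q_1=Q_1(0,0)$, and let $n,M>0$. If $\inf_{Q_\ell(t,x)}|p|\le M\ell^{-n}$ whenever $Q_\ell(t,x)\subset Q_1$, then $\sup_{Q_{1/2}}|p|\le C(n)M$.*

*Proof.* Let $D(t,x)=1-\max\{|x|,\sqrt{-t}\}$, and let $P$ maximize $D^n|p|$ on $\overline{Q_1}$. We may assume that the maximum is positive. With $R=D(P)/2$ we have $|p|\le2^n|p(P)|$ on $Q_R(P)$. By (3.2) there is $\sigma=\sigma(n)>0$ with $|p|\ge|p(P)|/2$ on $Q_{\sigma R}(P)$. Hence $|p(P)|\le2M(\sigma R)^{-n}$, which bounds the maximum of $D^n|p|$. ∎

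**Theorem 3.5.** *Let $a\in\mathcal A$, let $\rho=\rho(x)$ be as in Assumption 1.2, and let $Z=(0,4R^2)\times B_{2R}$. Every solution $p\in W(Z)$ of $\mathcal L_ap=0$ is locally bounded and locally Hölder continuous, with the estimate (3.2). If $p\ge0$, then*

$$\sup_{(R^2,2R^2)\times B_R}p\le C\inf_{(3R^2,4R^2)\times B_R}p$$

*with a structural constant $C$. For symmetric $\rho$ this applies to every solution in $H^1(Z)$.*

*Proof.* Let $R=1$ and $\mathcal A^\infty\ni a_n\to a$ a.e. Let $w_n$ solve $\mathcal L_{a_n}w_n=(b-b_n)\partial_tp$ in $Z$ with zero initial and Dirichlet data. By (2.7), $w_n\to0$ in $L^{q_0}(Z)$.

The function $p_n=p+w_n$ solves $\mathcal L_{a_n}p_n=0$. By Lemma 2.1.3 it is locally bounded and locally of class $W$. Lemma 3.4, with exponent $d+2$, bounds $p_n$ on compact subsets of $Z$ in terms of $\|p_n\|_{L^1(Z)}$, uniformly in $n$. Thus $p$ is locally bounded, and (3.2) applies.

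Now let $p\ge0$, let $\mu$ be its infimum over $(3,4)\times B_1$, and let $P\in(1,2)\times B_1$. Lemma 3.2 with $\theta=1/4$ shows that $\inf_{Q_\ell(t,x)}p\le C\mu\ell^{-N}$ for all $Q_\ell(t,x)\subset Q_{1/2}(P)$. Lemma 3.4, rescaled to $Q_{1/2}(P)$, gives $p(P)\le C\mu$. ∎

By [9], the theorem is false if $\rho$ is also allowed to be measurable in time.

### 3.3. Estimates up to the boundary

**Theorem 3.6.** *Let Assumptions 1.1 and 1.2 hold and $q_*<q<\infty$. There is $\alpha>0$ such that, for all $a\in\mathcal A$ and $f\in L^q(Q)$, every solution $p\in\mathbb X\cap W(Q)$ of (2.3) satisfies*

$$\|p\|_{C^\alpha(\overline Q)}\lesssim\|f\|_{L^q(Q)}\tag{3.3}$$

*and vanishes for $t=0$ and on $\Gamma_D$. If $a\in\mathcal A^\infty$, or if $\rho$ is symmetric, then (2.3) has a unique solution in $\mathbb X$, and this solution has the same properties.*

*Proof. Step 1: smooth data.* Let $a\in\mathcal A^\infty$ and $f\in C_c^\infty(Q)$ with $|f|\le1$. By Lemma 2.1, $\partial_tp$ is bounded, and Theorem 2.4 gives $|p|\le\Lambda t$.

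If $\Gamma_D\ne\emptyset$, then $\Gamma_D$ has positive surface measure by Gröger regularity, and Theorem 2.4 also gives $|p|\le A^{-1}1$. The function $A^{-1}1$ is Hölder continuous on $\overline\Omega$ and vanishes on $\Gamma_D$; see [11]. Put $\delta(x)=\min\{1,\operatorname{dist}(x,\Gamma_D)\}$, with $\delta\equiv1$ if $\Gamma_D=\emptyset$. In both cases, $|p|\lesssim\delta^{\alpha_1}$ for some $\alpha_1>0$.

Extend $p$ and $f$ by zero to negative times. There is $c\in(0,1)$ such that every ball $B_{c\delta(x)}(x)$, $x\in\Omega\cup\Gamma_N$, lies either in $\Omega$ or well inside one of finitely many bi-Lipschitz boundary charts. Such a ball does not meet $\Gamma_D$.

In a chart we flatten the boundary and reflect evenly. The result is an equation of the same type, with a time-independent matrix, on a ball of radius comparable to $\delta(x)$. The structural constants and $q_0$ may change, which is harmless because $\partial_tp$ is bounded. Hence (3.2) applies. After decreasing $\alpha_1$, we obtain for $\ell\le1$

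$$\operatorname*{osc}_{Q_\ell(t,x)\cap(\mathbb R\times\Omega)}p\lesssim\min\Big\{\Big(\frac\ell{\delta(x)}\Big)^{\alpha_1},\,(\delta(x)+\ell)^{\alpha_1}\Big\}\lesssim\ell^{\alpha_1/2}.$$

So $\|p\|_{C^{\alpha_0}(\overline Q)}\lesssim\|f\|_{L^\infty}$ for some $\alpha_0>0$.

*Step 2: general $f$.* Fix $q_1\in(q_*,q)$. Theorem 2.4 gives $\|p\|_{L^\infty}\lesssim\|f\|_{L^{q_1}}$ for $f\in C_c^\infty(Q)$. By approximation, this bound extends to all $f\in L^{q_1}$, and the bound of Step 1 to all $f\in L^\infty$. The boundary values are preserved.

If $\|f\|_{L^q}\le1$, we split $f$ at height $M$ and find, for $P,P'\in\overline Q$,

$$|p(P)-p(P')|\lesssim M|P-P'|^{\alpha_0}+M^{1-q/q_1}.$$

The choice $M=|P-P'|^{-\alpha_0/2}$ proves (3.3) for $a\in\mathcal A^\infty$.

*Step 3: general $a$.* Let $\mathcal A^\infty\ni a_n\to a$ a.e., and let $p_n$ solve (2.3) with coefficient $b_n$. Then $p-p_n$ solves the same problem with right-hand side $(b_n-b)\partial_tp$. By (2.7), $p_n\to p$ in $L^{q_0}$, so $p$ inherits (3.3) and the boundary values.

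If $\rho$ is symmetric, then $\mathbb X\subset W(Q)$. Multiplying (2.3) by $\partial_tp$ gives $\|\partial_tp\|_{L^2}\le\Lambda\|f\|_{L^2}$, and hence

$$\|p\|_{\mathbb X}\lesssim\|f\|_{L^2(Q)}.\tag{3.4}$$

Unique solvability follows by the method of continuity. ∎

## 4. The state equation and existence of optimal controls

We define solutions of (Eq) through their truncations. Uniqueness then reduces to a stability estimate for bounded solutions, which we obtain from Theorem 3.6 by duality.

### 4.1. The notion of solution

Let $\mathcal D$ consist of the restrictions to $\overline Q$ of functions in $C_c^\infty((-\infty,T)\times(\mathbb R^d\setminus\Gamma_D))$. The weak formulation of (Eq) is

$$\mathcal N(y,\varphi):=\int_Q-y\,\partial_t\varphi+\rho\nabla\Xi(y)\cdot\nabla\varphi=\int_\Sigma\varphi\,du\qquad\text{for all }\varphi\in\mathcal D.\tag{4.1}$$

For rough $\rho$, a distributional formulation alone does not give uniqueness even for linear elliptic equations; see the discussion in [15, Section 2.1]. We therefore use a version of the renormalized formulation in [26], in which only weak-$\star$ convergence is required.

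**Definition 4.1.** A *bounded weak solution* with datum $u\in\mathcal M(\Sigma)$ is a function $y\in L^\infty(Q)\cap L^2(0,T;V)$ that satisfies (4.1). A function $y\in L^1(Q)$ is a *solution* of (Eq) if each $T_k(y)$, $k\in\mathbb N$, is a bounded weak solution with some datum $u_k$, and $u_k\rightharpoonup^\star u$ in $\mathcal M(\Sigma)$.

For bounded weak solutions, (4.1) extends to all $\varphi\in H^1(Q)\cap C_0(\Sigma)$, because $\mathcal D$ is dense in this space. Indeed, $\varphi-T_\varepsilon(\varphi)$ has compact support in $\Sigma$ and converges to $\varphi$ in both norms. It can in turn be approximated by reflection, mollification and a cutoff.

Fix $1<r<r_*$. Put $q=r'$, take $\alpha$ from Theorem 3.6, and define

$$\|u\|_{-\alpha}:=\sup\Big\{\int_\Sigma\varphi\,du:\ \varphi\in C_0(\Sigma),\ \|\varphi\|_{C^\alpha(\overline Q)}\le1\Big\}\le\|u\|_{\mathcal M(\Sigma)}.$$

By the Arzelà–Ascoli theorem, weak-$\star$ convergent sequences converge in this norm.

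If $a\in\mathcal A^\infty$, or if $a\in\mathcal A$ and $\rho$ is symmetric, let $G_af=p$ be the solution of

$$-\partial_tp+aA^*p=f,\qquad p(T)=0.$$

By Theorem 3.6, the operators $G_a:L^q(Q)\to C_0(\Sigma)\cap C^\alpha(\overline Q)$ are bounded uniformly in $a$. Finally, put

$$a[y_1,y_2]:=\int_0^1\xi\big(y_2+\theta(y_1-y_2)\big)\,d\theta\in\mathcal A.$$

### 4.2. Existence, uniqueness and stability

**Lemma 4.2.** *Let $y_1,y_2$ be bounded weak solutions with data $u_1,u_2$, and let $\mathcal A^\infty\ni a_n\to a:=a[y_1,y_2]$ a.e. Then*

$$\int_Qf\,(y_1-y_2)=\lim_{n\to\infty}\int_\Sigma G_{a_n}f\ d(u_1-u_2)\qquad\text{for all }f\in L^q(Q).\tag{4.2}$$

*In particular, $\|y_1-y_2\|_{L^r(Q)}\lesssim\|u_1-u_2\|_{-\alpha}$.*

*Proof.* The function $g=\Xi(y_1)-\Xi(y_2)=a(y_1-y_2)$ is bounded and belongs to $L^2(0,T;V)$. For $\phi\in C_c^\infty(Q)$ let $p_n=G_{a_n}(a_n\phi)$, so that $-b_n\partial_tp_n+A^*p_n=\phi$. Testing both state equations with $p_n$ gives

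$$\int_\Sigma p_n\,d(u_1-u_2)=\int_Q\phi g+\int_Q(b_n-b)\,g\,\partial_tp_n.$$

By Lemma 2.1.2 and (2.6), $\|\partial_tp_n\|_{L^r}\lesssim\|\partial_t\phi\|_{L^1}$. Since $(b_n-b)g\to0$ in $L^q$, the last integral tends to zero. Also $p_n-G_{a_n}(a\phi)\to0$ uniformly.

This proves (4.2) for $f=a\phi$. Such functions are dense in $L^q(Q)$, and both claims follow from the uniform bound on $G_{a_n}$. ∎

**Theorem 4.3.** *Let Assumptions 1.1 and 1.2 hold. For every $u\in\mathcal M(\Sigma)$, (Eq) has exactly one solution $y=S(u)$ in the sense of Definition 4.1. For each $1<r<r_*$ there is $\alpha>0$ with*

$$\|S(u_1)-S(u_2)\|_{L^r(Q)}\lesssim\|u_1-u_2\|_{-\alpha}\qquad\text{for all }u_1,u_2\in\mathcal M(\Sigma).\tag{4.3}$$

*Thus $S:\mathcal M(\Sigma)\to L^r(Q)$ is globally Lipschitz and sequentially weak-$\star$-to-strong continuous. Moreover, $y\in L^\sigma(0,T;W^{1,\sigma}_D(\Omega))$ for $1\le\sigma<2r_*/(r_*+1)$, and $y$ satisfies (4.1).*

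*Proof. Step 1: uniqueness.* Given two solutions, apply Lemma 4.2 to their truncations and let $k\to\infty$. Fatou's lemma yields (4.3), and hence uniqueness.

*Step 2: smooth data.* Let $u\in C_c^\infty(Q)$. Schauder's theorem, applied to the linear problem with frozen coefficient, gives a weak solution $y\in L^2(0,T;V)\cap H^1(0,T;V^*)$ with $y(0)=0$. By the weak maximum principle, $|y|\le T\|u\|_{L^\infty}$.

If $\vartheta$ is odd, nondecreasing and Lipschitz with $|\vartheta|\le1$, testing with $\vartheta(y)$ gives

$$\int_Q\vartheta'(y)\,\xi(y)\rho\nabla y\cdot\nabla y\le\|u\|_{\mathcal M}.\tag{4.4}$$

We claim that, for all $k>0$ and $\varphi\in\mathcal D$,

$$\|\nabla T_k(y)\|_{L^2}^2\lesssim k\|u\|_{\mathcal M},\qquad|\mathcal N(T_k(y),\varphi)|\le2\|u\|_{\mathcal M}\|\varphi\|_{L^\infty}.\tag{4.5}$$

The first bound is (4.4) with $\vartheta=T_k/k$. For the second, take $\vartheta=(T_{k+\varepsilon}-T_k)/\varepsilon$ and test the equation with $(1-|\vartheta(y)|)\varphi$. The source term is bounded by $\|u\|_{\mathcal M}\|\varphi\|_{L^\infty}$, and by (4.4) so is the term containing $\vartheta'$. The remaining terms converge to $\mathcal N(T_k(y),\varphi)$ as $\varepsilon\to0$.

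*Step 3: general data.* Choose $u^n\in C_c^\infty(Q)$ with $u^n\rightharpoonup^\star u$ and $\|u^n\|_{\mathcal M}\le\|u\|_{\mathcal M}$. By Lemma 4.2, the solutions $y^n$ from Step 2 converge in $L^r(Q)$ to some $y$, for every $r<r_*$.

By (4.5), $T_k(y^n)$ and $\Xi(T_k(y^n))$ converge weakly in $L^2(0,T;V)$ to $T_k(y)$ and $\Xi(T_k(y))$. Hence $y$ satisfies (4.5), and $T_k(y)$ is a bounded weak solution with a datum $u_k$ of norm at most $2\|u\|_{\mathcal M}$.

It remains to show that $u_k\rightharpoonup^\star u$. Following the usual argument for measure data, we estimate

$$|\{|\nabla y^n|>M\}|\le|\{|y^n|>k\}|+M^{-2}\|\nabla T_k(y^n)\|_{L^2}^2\le C(u)\,(k^{-r}+kM^{-2}).$$

With $k=M^{2/(r+1)}$, this shows that $y^n$ and $\Xi(y^n)$ are bounded in $L^\sigma(0,T;W_D^{1,\sigma}(\Omega))$ for $1<\sigma<2r/(r+1)$. So $y$ has the stated regularity and satisfies (4.1). Dominated convergence gives $\mathcal N(T_k(y),\varphi)\to\mathcal N(y,\varphi)$ for $\varphi\in\mathcal D$. As $(u_k)$ is bounded, $u_k\rightharpoonup^\star u$. ∎

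**Remark 4.4.** By Lemma 4.2, any sequence of bounded weak solutions whose data converge weakly-$\star$ to $u$ converges to $S(u)$ in $L^r(Q)$. Solutions obtained by approximation are therefore unique as well, and coincide with $S(u)$.

### 4.3. Existence of solutions to (P)

Put $F(u):=\frac1r\|S(u)-y_d\|_{L^r(Q)}^r$.

**Proposition 4.5.** *If Assumptions 1.1–1.3 hold, then (P) has a global solution.*

*Proof.* A minimizing sequence is bounded because $\gamma>0$. A subsequence converges weakly-$\star$ to an element of $U_{\rm ad}$. Along it, $F$ converges by Theorem 4.3 and the norm is lower semicontinuous. ∎

## 5. First-order optimality conditions

In Sections 5.1 and 5.2, $\rho$ is symmetric, so that $G_a$ is defined for all $a\in\mathcal A$. Section 5.3 deals with general $\rho$. As in the elliptic case [15], no derivative of $\xi$ is needed. We keep the notation $q=r'$.

### 5.1. Differentiability of the control-to-state map

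**Lemma 5.1.** *Let $\rho$ be symmetric. If $a_n,a\in\mathcal A$ and $a_n\to a$ in measure, then $G_{a_n}\to G_a$ in the norm of $\mathcal L(L^q(Q),C_0(\Sigma))$.*

*Proof.* Suppose not. Along a subsequence we then have $a_n\to a$ a.e., and there are $f_n\rightharpoonup f$ in $L^q(Q)$ such that $\|(G_{a_n}-G_a)f_n\|_{L^\infty}$ stays away from zero.

By (3.3) and (3.4), a further subsequence of $p_n=G_{a_n}f_n$ converges uniformly, and weakly in $\mathbb X$, to some $p$. Since $a_nAp_n\rightharpoonup aAp$ in $L^2(Q)$, we have $p=G_af$. The same argument shows that $G_af_n\to G_af$ uniformly, a contradiction. ∎

**Theorem 5.2.** *Let Assumptions 1.1 and 1.2 hold, let $\rho$ be symmetric, and let $1<r<1+2/d$. Then $S:\mathcal M(\Sigma)\to L^r(Q)$ is continuously Fréchet differentiable, and*

$$S'(u)=G_{\xi(y)}^*,\qquad y=S(u).$$

*That is, $z=S'(u)v$ solves $\partial_tz+A(\xi(y)z)=v$ in the sense of transposition.*

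*Proof.* For bounded weak solutions, Lemmas 4.2 and 5.1 give

$$y_1-y_2=G_{a[y_1,y_2]}^*(u_1-u_2).$$

Applying this to truncations and using Lemma 5.1 again, we extend it to arbitrary $y_i=S(u_i)$. Consequently, with $y_v=S(u+v)$,

$$\|S(u+v)-S(u)-G_{\xi(y)}^*v\|_{L^r}\le\|G_{a[y_v,y]}-G_{\xi(y)}\|\,\|v\|_{\mathcal M}.$$

As $v\to0$ we have $y_v\to y$ in $L^r(Q)$. Since $\xi$ is continuous, both $a[y_v,y]$ and $\xi(y_v)$ converge to $\xi(y)$ in measure. Lemma 5.1 yields differentiability and the continuity of $S'$. ∎

### 5.2. Necessary optimality conditions

Local optimality is understood with respect to the norm of $\mathcal M(\Sigma)$. The following conditions have the same form as those for the linear heat equation in [8].

**Theorem 5.3.** *Let Assumptions 1.1–1.3 hold and let $\rho$ be symmetric. Let $\bar u$ be a local solution of (P), and put $\bar y=S(\bar u)$ and $\bar f=|\bar y-y_d|^{r-1}\operatorname{sign}(\bar y-y_d)$. The adjoint equation*

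$$-\partial_t\bar p+\xi(\bar y)A\bar p=\bar f,\qquad\bar p(T)=0,\tag{5.1}$$

*has a unique solution $\bar p\in\mathbb X$. It belongs to $C_0(\Sigma)\cap C^\alpha(\overline Q)$ and satisfies*

$$\int_\Sigma\bar p\,d(u-\bar u)+\gamma\|u\|_{\mathcal M}-\gamma\|\bar u\|_{\mathcal M}\ge0\qquad\text{for all }u\in U_{\rm ad}.\tag{5.2}$$

*If $U_{\rm ad}$ consists of all measures supported in a relatively closed set $\Sigma_c\subset\Sigma$, then $|\bar p|\le\gamma$ on $\Sigma_c$ and*

$$\operatorname{supp}\bar u^+\subset\{\bar p=-\gamma\},\qquad\operatorname{supp}\bar u^-\subset\{\bar p=\gamma\}.\tag{5.3}$$

*If $U_{\rm ad}$ consists of the nonnegative measures supported in $\Sigma_c$, then $\bar p\ge-\gamma$ on $\Sigma_c$, and (5.3) holds as well.*

*Proof.* Since $\bar f\in L^q(Q)$, Theorem 3.6 gives the statements on $\bar p=G_{\xi(\bar y)}\bar f$. By Theorem 5.2, $F'(\bar u)v=\int_\Sigma\bar p\,dv$. Comparing $\bar u$ with $\bar u+\theta(u-\bar u)$, using convexity of the norm, and letting $\theta\downarrow0$, we obtain (5.2).

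In the two special cases, the choices $u=0$ and $u=2\bar u$ give

$$\int_\Sigma(\gamma+\bar p)\,d\bar u^++\int_\Sigma(\gamma-\bar p)\,d\bar u^-=0.\tag{5.4}$$

Hence $\int\bar p\,du+\gamma\|u\|_{\mathcal M}\ge0$ for all $u\in U_{\rm ad}$. Inserting the admissible multiples of Dirac measures yields the pointwise bounds. These bounds, (5.4) and the continuity of $\bar p$ imply (5.3). ∎

### 5.3. The case of nonsymmetric $\rho$

For nonsymmetric $\rho$ the proof of (3.4) is not available. We do not know whether $S$ is then differentiable, nor whether the exponent $q_0$ is optimal. The optimality conditions remain true if the adjoint equation is understood through approximation.

With $\bar y$ and $\bar f$ as above, let $\mathcal P$ be the closed convex hull in $C_0(\Sigma)$ of all uniform limits of sequences $G_{a_n}\bar f$, where $\mathcal A^\infty\ni a_n\to\xi(\bar y)$ in measure. By Theorem 3.6, $\mathcal P$ is nonempty, bounded in $C^\alpha(\overline Q)$, and compact in $C_0(\Sigma)$. For symmetric $\rho$, Lemma 5.1 shows that it contains only the solution of (5.1).

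**Theorem 5.4.** *Let Assumptions 1.1–1.3 hold and let $\bar u$ be a local solution of (P). Then there is $\bar p\in\mathcal P$ that satisfies (5.2) and its consequences stated in Theorem 5.3.*

*Proof.* Let $\Phi(p,u)$ denote the left-hand side of (5.2) with $p$ in place of $\bar p$. Fix $u\in U_{\rm ad}$ and put $y_\theta=S(\bar u+\theta(u-\bar u))$. By (4.3), $\|y_\theta-\bar y\|_{L^r}=O(\theta)$. The tracking term is Fréchet differentiable on $L^r(Q)$, so local optimality gives

$$\liminf_{\theta\downarrow0}\frac1\theta\int_Q\bar f\,(y_\theta-\bar y)+\gamma\|u\|_{\mathcal M}-\gamma\|\bar u\|_{\mathcal M}\ge0.$$

For fixed $\theta$, apply (4.2) to $T_k(y_\theta)$ and $T_k(\bar y)$. The difference of their data converges to $\theta(u-\bar u)$ in $\|\cdot\|_{-\alpha}$. Taking first $k$ and then $n$ large, we find $a_\theta\in\mathcal A^\infty$ with

$$\|a_\theta-a[y_\theta,\bar y]\|_{L^1}\le\theta,\qquad\Big|\frac1\theta\int_Q\bar f\,(y_\theta-\bar y)-\int_\Sigma G_{a_\theta}\bar f\ d(u-\bar u)\Big|\le\theta.$$

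As $\theta\downarrow0$, $a_\theta\to\xi(\bar y)$ in measure. A subsequence of $G_{a_\theta}\bar f$ converges uniformly to some $p\in\mathcal P$, and $\Phi(p,u)\ge0$. Hence

$$\inf_{u\in U_{\rm ad}}\ \max_{p\in\mathcal P}\Phi(p,u)\ge0.$$

The function $\Phi$ is continuous, affine in $p$ and convex in $u$, and $\mathcal P$ is compact and convex. By Sion's minimax theorem [30], the infimum and the maximum can be interchanged. This gives $\bar p\in\mathcal P$ satisfying (5.2). The remaining assertions follow as in Theorem 5.3. ∎
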